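# DUPLEX: A Near-Linear Index for Density-Based Clustering in Both Parameters

Claude

*Autonomous unpublished manuscript*

A density-based clustering depends on a radius $\varepsilon$ and a count $MinPts$. Known indexes for $n$ objects face a choice: (a) They are *small*, like OPTICS and FINEX, but one parameter is pinned in every query. (b) They are *general* and support all $\varepsilon$ and all $MinPts \le M$, but take $\Theta(nM)$ words in the worst case. We ask whether this choice is forced, and find that the answer depends on how border objects are treated.

We present DUPLEX, an index of $O(n\log M)$ words for metrics of bounded doubling dimension. For any pair of parameters, it reports every cluster with all of its cores and no foreign object, which is the guarantee that OPTICS gives for one value of $MinPts$. Neither parameter is rounded, no distance is evaluated, and the query time is linear in the output. The size is optimal. In contrast, reporting *all* border objects takes $\Omega(nM)$ words, and so does reporting *none* of them. We also determine the optimal size, up to a constant factor, for a scale of border guarantees that ends in exact clustering.

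CCS Concepts: • **Information systems → Clustering**; • **Theory of computation → Data structures design and analysis**.

Additional Key Words and Phrases: DBSCAN, OPTICS, FINEX, border objects, doubling metrics, lower bounds

## 1 INTRODUCTION

DBSCAN [7] calls an object a *core* if at least $MinPts$ objects lie within distance $\varepsilon$ of it. Nearby cores form a cluster, which also takes in the non-core objects next to them, its *border objects*. Good parameters are usually found by trial. An index makes trials cheap by storing the results for many settings in compressed form.

***One Parameter at a Time.*** OPTICS [1] fixes $MinPts$ and lets the user choose $\varepsilon$. FINEX, due to Thiel et al. [17], is built for one pair of parameters and lets the user change either of them, but not both. Along each of these axes the clusters are nested, and linear space rests on this nesting. It is lost when $\varepsilon$ and $MinPts$ grow together, for instance when a user keeps the density level and asks for more smoothing.

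***State-of-the-Art Indexes.*** The recent FB index [18] supports all $MinPts\le M$ by keeping one index per value. CORE-SG [5] stores the $M$ nearest neighbors of each object. Both take $\Theta(nM)$ words in the worst case, which is quadratic for the full parameter range.

***The Question.*** Thiel et al. identified precisely what OPTICS computes: each reported set lies inside one true cluster and contains all of its cores, while border objects may be missing [17, Theorem 4.3]. We call such an answer *faithful*. They treat the missing objects as a defect and repair it. We ask instead what this freedom is worth. *How small can an index be that is faithful for every pair of parameters?*

***Contributions.*** For bounded doubling dimension, we answer this question up to a constant factor (cf. Table 1).

(1) *Both Parameters in Near-Linear Space:* DUPLEX is faithful for all $\varepsilon$ and all $MinPts\le M$, and takes $O(n\log M)$ words. The bound does not depend on the ratio of the largest to the smallest distance.

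(2) *Fast Queries:* A clustering is reported in time linear in its size. The label of one object, or the number of clusters, takes $O(\log n)$ time. Queries never access the data.

(3) *Tunable Border Guarantee:* With $O(n\delta^{-1}\log(1+\delta M))$ words, a border object is missed only if raising $MinPts$ by a factor of $1+\delta$ turns it into noise.

(4) *Matching Lower Bounds:* The sizes in (1) and (3) are optimal, and an exponential dependence on the dimension is necessary.

(5) *Incompressible Extremes:* The smallest faithful answer (cores only) and the largest ones (exact clusterings) both need $\Omega(nM)$ words. If queries may evaluate distances, an index of near-linear size still needs almost $nM$ evaluations for them.

Table 1. Worst-case index sizes in words.

| Index | Free parameters | Answer | Size | Distance |
|---|---|---|---|---|
| OPTICS [1] | $\varepsilon$ | faithful | $O(n)$ | symmetric |
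| FINEX [17] | either one | exact | $O(n)$ | symmetric |
| CORE-SG [5] | both | cores only | $O(nM)$ | symmetric |
| FB per $MinPts$ [18] | both | exact | $O(nM)$ | symmetric |
| **DUPLEX** | both | faithful | $\Theta(n\log M)$ | doubling metric |

***Paper Outline.*** Section 2 reviews earlier work and Section 3 fixes the problem. Section 4 develops the structure behind our index, Section 5 presents DUPLEX, and Section 6 states the lower bounds. Section 7 concludes. All proofs are in Appendix A.

## 2 RELATED WORK

We know of no earlier index of size $o(nM)$ that determines the true cluster of every core for all parameter pairs without returning to the data.

***Indexing Structures.*** We borrow two attributes from FINEX [17, Definition 5.1]: the globally minimized reachability distance, and the *finder*, a reference to a densest neighbor. FINEX evaluates the finder at one global radius to attach border objects. We evaluate it at $O(\log M)$ radii that depend on the object, and use it to attach cores. FB [18] is exact, has linear size, and answers in output-linear time for one value of $MinPts$. Our lower bounds show that repeating it for every value is worst-case optimal among exact indexes that do not access the data.

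***Multiple Hierarchies.*** HDBSCAN [3] describes the core-only clusters for all $\varepsilon$ by a minimum spanning tree. Cavalcante Araujo Neto et al. [4, 5] construct one graph that contains such a tree for each $MinPts\le M$. We use their CORE-SG graph during construction and then discard it.

***Approximate Radii.*** Gan and Tao [9] relax $\varepsilon$ by a small factor to gain speed. In doubling metrics, a similar relaxation gives a linear-size approximation of the degree-Rips bifiltration, whose connected components are the core-only clusters for all parameters [6]. These approximations may merge or split true clusters, whereas DUPLEX does not.

***Nets and Sparse Summaries.*** Our permutation comes from the standard net hierarchy [10, 12]. Mo et al. [14] use nets to accelerate metric DBSCAN, but evaluate distances anew for each setting. Har-Peled and Kumar [11] showed that $O(n/k)$ words suffice to approximate $k$-th nearest neighbor distances within a constant factor. Our blocks follow their idea that a larger $k$ needs fewer representatives, but the thresholds that we store are exact.

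***Lower Bounds.*** An index that may consult its input is a *systematic* data structure. Theorem 6.3 is a space–probe trade-off of the kind studied by Gál and Miltersen [8].

## 3 PRELIMINARIES

This section defines the clusterings, the answer guarantees, and the cost model.

### 3.1 Density-Based Clustering

Let $(D,d)$ be a metric space of $n$ objects and let $N_\varepsilon(x)=\{y: d(x,y)\le\varepsilon\}$. The *doubling constant* $\lambda$ is the least number such that every $N_r(x)$ is covered by $\lambda$ sets $N_{r/2}(y)$. The doubling dimension is $\log_2\lambda$. It is bounded for vectors of fixed dimension under any norm.

We write $k$ for $MinPts$. A *query* is a pair $(\varepsilon,k)$ with $\varepsilon\ge0$ and $1\le k\le M$, where $M\le n$.

Order the objects by distance from $x$, with ties broken in a fixed way. Let $NN_k(x)$ be the first $k$ of them, including $x$. The *core distance* $c_k(x)$ is the distance to the $k$-th, or $\infty$ if $k>n$. It is nondecreasing in $k$, and the triangle inequality gives

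$$|c_k(x)-c_k(y)|\le d(x,y). \tag{1}$$

*Definition 3.1 (Cores, Clusters, and Noise [7]).* An object $x$ is a *core* w.r.t. $(\varepsilon,k)$ if $c_k(x)\le\varepsilon$. Join two cores if their distance is at most $\varepsilon$, and let $C_1,C_2,\dots$ be the connected components. The *clusters* are the sets $K_i=\bigcup_{p\in C_i}N_\varepsilon(p)$. Objects in no cluster are *noise*.

Thus $x$ lies in some cluster iff $r_k(x)\le\varepsilon$, where

$$r_k(x)=\min_{p\in D}\max\{c_k(p),d(p,x)\}.$$

This value is also nondecreasing in $k$. We fix a minimizer $W_k(x)$ and call it the *witness* of $x$.

### 3.2 Answer Guarantees

*Definition 3.2 (Faithful Clustering).* A *faithful clustering* w.r.t. $(\varepsilon,k)$ consists of disjoint sets $S_i$, one per cluster, with $C_i\subseteq S_i\subseteq K_i$. The objects of these sets are *labeled*. The clustering is

(1) *core-only* [3] if $S_i=C_i$ for all $i$,

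(2) *exact* [17] if every $x$ with $r_k(x)\le\varepsilon$ is labeled,

(3) *$\delta$-complete*, for $0<\delta\le1$, if every $x$ with $r_{\lfloor(1+\delta)k\rfloor}(x)\le\varepsilon$ is labeled.

Every faithful clustering has the correct number of clusters, partitions the cores correctly, and labels no noise. The parameter $\delta$ only controls which border objects may be left out. For $\delta<1/M$, $\delta$-complete means exact.

***Cost Model.*** A word holds one object identifier or one distance. Evaluating a distance, comparing two distances, and taking $\lfloor\log_2\cdot\rfloor$ cost constant time. An index is *self-contained* if queries read nothing else. Our upper bounds allow arbitrary real distances. Our lower bounds count words of $w\ge8\log_2n$ bits and use only integer distances that fit into a word.

We express sizes with the function

$$\psi(t)=t\ln(1+M/t),\qquad t\ge1 .$$

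It increases from $\psi(1)=\ln(1+M)$ and is $\Theta(M)$ for $t\ge M$. Moreover, $\psi(ct)\le c\,\psi(t)$ for $c\ge1$.

### 3.3 Limitations of the Extremes

*Example 3.3.* Let $A$ be a group of objects of diameter at most $\varepsilon$. Once one member is a core, all of $A$ belongs to its cluster. A faithful answer may then label the whole group, which takes one threshold per value of $k$. A core-only answer must know which members are cores, which takes $|A|$ thresholds. The same holds for an exact answer if each member has a private non-core neighbor, because that neighbor reveals the member's status.

## 4 STEEP AND FLAT OBJECTS

Example 3.3 suggests covering $D$ with $O(n/k)$ tight groups for each $k$, for a total of $O(n\log M)$. This is not possible in general. In this section, we identify the objects that prevent it and show that each of them can be handled for many values of $k$ at once.

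*Example 4.1.* On the real line, place $M$ objects in $[0,1]$ and the others at $10,10^2,10^3,\dots$. For $k\le M$ we have $c_k(10^i)\le10^i$, whereas $10^j$ is at distance at least $9\cdot10^i$ for $j>i$. Hence no two outer objects can share a group, for any $k$. However, each outer object after the first has a neighbor that becomes a core much earlier. One reference to this neighbor serves all $k\ge2$.

*Definition 4.2 (Finder, Steep, and Flat).* Let $m\le M$ be a power of two. The *capacity* $\kappa_m(x)$ is the largest $j\le M$ such that

$$c_j(y)<c_m(x)\quad\text{for some } y\in NN_m(x).$$

The *finder* $F_m(x)$ is such a $y$. If no $j$ qualifies, then $\kappa_m(x)=0$ and there is no finder. Given $k$, let $m$ be the power of two with $m\le k<2m$. We call $x$ *steep* w.r.t. $k$ if $\kappa_m(x)\ge k$, and *flat* otherwise.

**Lemma 4.3 (Dichotomy).** *Let $k$ and $m$ be as in Definition 4.2.*

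(a) *If $x$ is steep, then $d(x,F_m(x))\le c_m(x)$ and $c_k(F_m(x))<c_m(x)\le c_k(x)$.*

(b) *If $x$ is flat, then $c_k(y)/2\le c_k(x)\le2c_k(y)$ for all $y\in NN_m(x)$.*

By (a), a steep object belongs to the cluster of its finder from radius $c_m(x)$ on, and it cannot be a core before that radius. So we never need to store $c_k(x)$. By (b), a flat object has more than $k/2$ neighbors of about its own density. This makes few groups sufficient.

*Definition 4.4 (Block and Anchor).* Fix a permutation of $D$. A *block* w.r.t. $k$ is a non-empty interval $Q$ of the permutation whose diameter is at most its *threshold* $\min_{y\in Q}c_k(y)$. Its *anchor* is an object that attains this minimum.

**Theorem 4.5 (One Ordering for All $MinPts$).** *There is a permutation of $D$ such that, for every $k\le M$, the flat objects are covered by at most $\min\{n,\,6\lambda^6n/k\}$ disjoint blocks.*

Since all $k$ share the permutation, a block takes constant space. It remains to record how the anchors are connected. The next lemma is the usual dendrogram ordering [1, 3], restricted to a subset.

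**Lemma 4.6 (Anchor Path).** *For every $k\le M$, any non-empty $A\subseteq D$ can be arranged on an edge-weighted path with the following property. For all $\varepsilon$, two distinct objects of $A$ are connected by edges of weight at most $\varepsilon$ iff they are cores of the same cluster w.r.t. $(\varepsilon,k)$.*

The weights are computed from all of $D$, so connections through other objects are kept exactly.

## 5 CLUSTERING WITH DUPLEX

We now assemble the index and describe its queries.

### 5.1 Constructing DUPLEX

For the border guarantee we use a grid of $MinPts$ values. Let $g_0=0$ and $g_{i+1}=\min\{M,\lfloor(1+\delta)(g_i+1)\rfloor\}$, and let $G=\{g_1,g_2,\dots,M\}$. Let $k^+$ be the least element of $G$ that is at least $k$. By construction, $k^+\le\lfloor(1+\delta)k\rfloor$.

*Definition 5.1 (DUPLEX).* The index for $(D,M,\delta)$ consists of

(1) the permutation of Theorem 4.5,

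(2) the values $c_m(x)$, $\kappa_m(x)$, $F_m(x)$ for each object $x$ and each power of two $m\le M$,

(3) the blocks, their thresholds, and a path on their anchors (Lemma 4.6) for each $k\le M$,

(4) the values $r_g(x)$, $W_g(x)$ for each object $x$ and each $g\in G$.

**Theorem 5.2 (Size and Build Time).** *DUPLEX takes $O\big(n\,\psi(\lambda^6+1/\delta)\big)$ words. It can be built deterministically in $O(n^2+nM^2\log n)$ time without knowing $\lambda$.*

For constant $\lambda$ and $\delta$, the size is $O(n\log M)$, and it is $O(nM)$ for every metric. For $M\le\sqrt{n/\log n}$, the build time is that of one OPTICS run without a neighborhood index.

### 5.2 Output-Linear Clustering

A block and its anchor are *active* if the threshold of the block is at most $\varepsilon$. Algorithm 1 clusters the active anchors and passes their labels on.

```
Algorithm 1: DUPLEX-query(ε, k)

1  m ← largest power of two with m ≤ k
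2  group the active anchors of k along path edges of weight ≤ ε
3  label each object x by the first rule that applies:
     (R1) x is steep and c_m(x) ≤ ε :  the label of F_m(x)
     (R2) x is in an active block   :  the group of its anchor
     (R3) r_{k⁺}(x) ≤ ε             :  the label of W_{k⁺}(x)
4  return the labeled objects, grouped by label
```

**Theorem 5.3 (Faithful Query).** *For every query $(\varepsilon,k)$, Algorithm 1 is well defined and returns a $\delta$-complete faithful clustering. With auxiliary structures that preserve the bounds of Theorem 5.2, it runs in $O(1+z)$ time, where $z$ is the number of labeled objects. It evaluates no distance.*

***Discussion.*** The algorithm places every core correctly without determining which objects are cores. Each rule only certifies that *some* core lies within distance $\varepsilon$. Section 6 shows that no index of this size could identify the cores.

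### 5.3 Single-Object and Counting Queries

When exploring parameters, a user may only want to follow a few objects or to see how many clusters there are.

**Corollary 5.4 (Logarithmic Queries).** *Within the bounds of Theorem 5.2, the following can be computed in $O(\log n)$ time for any query: (a) the number of clusters, and (b) the label, if any, that Algorithm 1 gives to a specified object.*

## 6 LOWER BOUNDS

In this section, we compare DUPLEX with all possible indexes. We assume $16\le M\le n$ and deterministic queries. Build time and query time are unrestricted.

**Theorem 6.1 (Optimal Size).** *Let $\lambda\ge9$, and consider self-contained indexes for metrics of doubling constant at most $\lambda$. In the worst case,*

(a) *faithful answers require $\Omega(n\,\psi(\lambda))$ words,*

(b) *$\delta$-complete faithful answers require $\Omega(n\,\psi(\lambda+1/\delta))$ words.*

Theorems 5.2 and 6.1 differ only in the exponent of $\lambda$. For constant $\lambda\ge9$, the optimal size is therefore

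$$\Theta\big(n\,\delta^{-1}\log(1+\delta M)\big)\qquad\text{for all }0<\delta\le1 .$$

Part (a) also shows that the assumption on the metric cannot be dropped. For $\lambda\ge M$, even faithful answers need $\Omega(nM)$ words.

**Theorem 6.2 (Incompressible Extremes).** *Already for doubling constant at most $9$, a self-contained index needs $\Omega(nM)$ words if its answers are exact, and also if they are core-only.*

***Access to the Data.*** FINEX completes its answers by evaluating distances at query time. The next theorem limits this approach when both parameters are free.

**Theorem 6.3 (Cost of Verification).** *Let $n\le T\le nM/900$. Suppose that, on all metrics of doubling constant at most $9$, an index of at most $\beta$ bits answers every query exactly with at most $T$ distance evaluations. Then $\beta\,T=\Omega(n^2M)$. The same holds for core-only answers.*

For example, let $M=n$ and $w=O(\log n)$. An index of $O(n\log n)$ words needs no evaluation for a faithful answer, but $\Omega(n^2/\log^2n)$ evaluations for an exact one.

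## 7 CONCLUSIONS

In doubling metrics, the guarantee of OPTICS extends from one value of $MinPts$ to all $M$ values at a cost of a factor $\Theta(\log M)$ in space. Insisting on all border objects, or on none, raises this factor to $\Theta(M)$. The freedom to omit some border objects is thus what makes a small two-parameter index possible.

***Future Work.*** Our results are asymptotic, and we have not implemented DUPLEX. The factor $\lambda^6$ is large, and the best exponent lies between $1$ and $6$. Our hard instances are not Euclidean: vectors of fixed dimension are themselves a linear-size encoding, so a lower bound for them would have to concern query time. We leave open whether such vectors admit exact two-parameter queries in near-linear space and time.

## A PROOFS

We prove the results in the order in which they were stated.

**Lemma 4.3 (Dichotomy).**

*Proof.* Every $y\in NN_m(x)$ satisfies $d(x,y)\le c_m(x)\le c_k(x)$.

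(a) Let $j=\kappa_m(x)\ge k$. Then $c_k(F_m(x))\le c_j(F_m(x))<c_m(x)$.

(b) Since $\kappa_m(x)<k$, we have $c_k(y)\ge c_m(x)\ge d(x,y)$. Thus $d(x,y)\le\min\{c_k(x),c_k(y)\}$, and (1) gives both inequalities. ∎

---

Theorem 4.5 uses the following form of the net hierarchy [10, 12].

**Lemma A.1 (Cells).** *There is a permutation of $D$ and, for each integer $i$, a partition of it into intervals, the* cells of level $i$, *such that:*

(a) *each cell of level $i$ lies in a cell of level $i+1$,*

(b) *each cell of level $i$ has a center within distance $2^{i+1}$ of all its objects,*

(c) *distinct centers of level $i$ are more than $2^i$ apart.*

*Proof.* Start from any object $p_1$, and let $p_j$ be an object farthest from $\{p_1,\dots,p_{j-1}\}$. Call this distance $\rho(p_j)$ and set $\rho(p_1)=\infty$. These values do not increase, so $Z_i=\{p:\rho(p)>2^i\}$ is a prefix of the sequence. Its members are more than $2^i$ apart, and every object is within $2^i$ of one of them.

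For $p\ne p_1$, let $\ell(p)$ be the largest $i$ with $p\in Z_i$. Give $p$ a parent in $Z_{\ell(p)+1}$ at distance at most $2^{\ell(p)+1}$. Then $\ell$ strictly increases towards the root $p_1$.

The level-$i$ center of $x$ is the first member of $Z_i$ on the path from $x$ to the root. A cell consists of all objects with the same center. This gives (a) and (c). The path to the center has length at most $\sum_{\ell<i}2^{\ell+1}=2^{i+1}$, which gives (b).

The cell of a center $o$ consists of $o$ and the whole subtrees of its children $p$ with $\ell(p)<i$. It is therefore an interval of the preorder that visits children by increasing $\ell$. ∎

**Theorem 4.5 (One Ordering for All $MinPts$).**

*Proof.* We use the permutation of Lemma A.1. For $k=1$, take the $n$ singletons. Now let $k\ge2$, so that all core distances are positive. For each flat $x$, define $i(x)$ by

$$2^{i(x)+3}\le c_k(x)<2^{i(x)+4},$$

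and let $Q(x)$ be the cell of level $i(x)$ that contains $x$. Its diameter is at most $2^{i(x)+2}\le c_k(x)/2$. By (1), every $y\in Q(x)$ has $c_k(y)\ge c_k(x)/2$. Hence $Q(x)$ is a block. Any two cells are nested or disjoint, so the maximal sets $Q(x)$ are disjoint blocks that cover the flat objects. There are at most $n$ of them.

For the second bound, we count the distinct pairs $(i(x),Q(x))$. For each pair, choose one flat $x$ that produces it and charge the $m$ objects of $NN_m(x)$.

Fix an object $y$. If $x$ charges $y$, then $c_k(x)\in[c_k(y)/2,\,2c_k(y)]$ by Lemma 4.3(b). This leaves three possible values of $i=i(x)$. For each of them, the center $o$ of $Q(x)$ satisfies

$$d(y,o)\le c_k(x)+2^{i+1}<2^{i+5}.$$

The set $N_{2^{i+5}}(y)$ is covered by $\lambda^6$ balls of radius $2^{i-1}$. By Lemma A.1(c), each of them contains at most one center of level $i$. So $y$ is charged at most $3\lambda^6$ times, and there are at most $3\lambda^6n/m<6\lambda^6n/k$ pairs. ∎

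---

**Lemma 4.6 (Anchor Path).**

*Proof.* Weight the complete graph on $D$ by $\mu_k(x,y)=\max\{c_k(x),c_k(y),d(x,y)\}$. An edge has weight at most $\varepsilon$ iff it joins two cores within distance $\varepsilon$. Hence two distinct objects are connected by such edges iff they are cores of the same cluster.

Run Kruskal's algorithm and keep, for each component, a list of its objects in $A$. When an edge merges two components, concatenate their lists. If both are non-empty, the new link between them gets the weight of that edge.

Once all edges of weight at most $\varepsilon$ have been processed, the lists are the intersections of $A$ with the current components. All existing links weigh at most $\varepsilon$, and all later links weigh more. The final list is the required path. ∎

---

**Theorem 5.2 (Size and Build Time).**

*Proof.* **Size.** Parts (1) and (2) of Definition 5.1 take $O(n\psi(1))$ words. With $t=6\lambda^6$, the number of blocks in part (3) is at most

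$$n\sum_{k=1}^M\min\{1,t/k\}\le n\sum_{k=1}^M\frac{2t}{t+k}\le2n\,\psi(t).$$

For part (4), every grid step except possibly the last satisfies

$$g_{i+1}-g_i\ge1+\lfloor\delta g_i\rfloor\ge(1+\delta g_i)/2 .$$

So $1+\delta g_i$ grows by a factor of at least $1+\delta/2$ per step, and $|G|=O(\psi(1/\delta))$. The size bound follows because $\psi$ is increasing.

**Tables.** Selection and sorting give all lists $NN_M(x)$, and thus all core distances, in $O(n^2+nM\log n)$ time. One binary search per $y\in NN_m(x)$ gives $\kappa_m(x)$ and $F_m(x)$, in $O(nM\log n)$ total time. The minimum defining $r_g(x)$ is attained in $NN_g(x)$, because $p=x$ gives the value $c_g(x)$ and no object outside $NN_g(x)$ gives less. So part (4) takes $O(nM^2)$ time.

**Blocks.** The tree of Lemma A.1 takes $O(n^2)$ time. As $k$ grows, the level $i(x)$ does not decrease. One walk from $x$ towards the root, advancing through the sorted children of each ancestor, therefore yields the intervals $Q(x)$ for all $k$ in $O(n)$ time. Selecting the maximal intervals and their anchors takes $O(n\log n)$ time per $k$.

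**Paths.** Following CORE-SG [5], we take a minimum spanning tree for $\mu_M$, computed in $O(n^2)$ time, and add all pairs $\{x,y\}$ with $y\in NN_M(x)$. A pair outside this graph has $d(x,y)\ge\max\{c_M(x),c_M(y)\}$, so $\mu_k(x,y)=\mu_M(x,y)$. Every edge $e$ on the tree path from $x$ to $y$ then satisfies

$$\mu_k(e)\le\mu_M(e)\le\mu_M(x,y)=\mu_k(x,y).$$

Hence this graph has the same components as the complete graph for all $k$ and $\varepsilon$. It has $O(nM)$ edges, so the procedure of Lemma 4.6 takes $O(nM\log n)$ time per $k$. ∎

---

**Theorem 5.3 (Faithful Query).**

*Proof.* **Cores.** An anchor is active iff it is a core. By Lemma 4.6, two active anchors are in the same group iff they are in the same cluster. We show by induction on $c_k(x)$ that every core $x$ receives the group of an active anchor of its own cluster.

If $x$ is steep, then $c_m(x)\le c_k(x)\le\varepsilon$, so (R1) applies. By Lemma 4.3(a), $F_m(x)$ is a core within distance $\varepsilon$ of $x$ and has a strictly smaller core distance. The induction hypothesis gives the claim.

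If $x$ is flat, it lies in a block whose threshold is at most $c_k(x)\le\varepsilon$, so (R2) applies. The anchor is a core, and it is within distance $\varepsilon$ of $x$ by Definition 4.4.

Thus the groups correspond bijectively to the clusters, and $C_i\subseteq S_i$.

**Other objects.** Each rule gives $x$ the label of a core within distance $\varepsilon$. For (R1), this is Lemma 4.3(a). For (R2), it is Definition 4.4. For (R3), the witness $p$ has $d(p,x)\le\varepsilon$ and $c_k(p)\le c_{k^+}(p)\le\varepsilon$. So all labels are defined and $S_i\subseteq K_i$. Each object gets at most one label. Finally, $r_{k^+}(x)\le r_{\lfloor(1+\delta)k\rfloor}(x)$, so (R3) ensures $\delta$-completeness.

**Time.** Every object that meets the condition of some rule is labeled. It thus suffices to list these objects, rule by rule, in constant time each. We store $k^+$ with each $k$.

For (R1), sort the table of $m$ by decreasing capacity. The steep objects form a prefix, whose length we store with $k$. Add a linear-size structure that returns range minima of $c_m$ in constant time [2]. If the minimum of the prefix is at most $\varepsilon$, report it and recurse on both sides, as in [15].

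For (R2), keep the blocks sorted by threshold and the path edges sorted by weight, and scan both lists up to $\varepsilon$. The scanned edges join active anchors, so there are no more of them than active blocks. A graph search gives the groups.

For (R3), keep each table sorted by $r_g$ and scan it up to $\varepsilon$.

References are followed with memoization, in a work array of $O(n)$ words whose used entries are cleared afterwards. The total time is $O(1+z)$. ∎

---

**Corollary 5.4 (Logarithmic Queries).**

*Proof.* (a) The number of groups is the number of active anchors minus the number of path edges of weight at most $\varepsilon$. Two binary searches find both.

(b) Name each group by its first anchor on the path. From any active anchor, we find this name by binary search with constant-time range maxima of the edge weights. The block containing an object is found by binary search on positions. So all rule conditions, and the result of (R2), take $O(\log n)$ time. Rule (R3) is used at most once, since it leads to a core.

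Repeated use of (R1) ends at the first flat object on the chain of finders. For fixed $m$, the references $x\to F_m(x)$ with $\kappa_m(x)\ge m$ form a forest, because $c_m$ strictly decreases along them. We need the first ancestor of capacity less than $k$. It exists, since roots have capacity less than $m$.

Decompose the forest into heavy paths, so that each path to a root meets $O(\log n)$ of them [16]. Store range minima of the capacities along each heavy path. We test each heavy path that we meet in constant time and run a binary search on the last one. These structures take $O(n)$ words per $m$. ∎

---

All lower bounds use one kind of metric. Take a rooted tree whose leaves are the objects. Each inner node has an integer *height* of at least $1$, larger than the heights of its inner children. Let $h(x,y)$ be the height of the lowest common ancestor of $x$ and $y$. With $U=2^{\lfloor w/2\rfloor}$ and symmetric *offsets* $\theta(x,y)\in\{0,\dots,U\}$, define

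$$d(x,y)=2^{h(x,y)}U+\theta(x,y)\qquad(x\ne y).$$

Offsets that we do not specify equal $U$. All our trees satisfy $2^h\le2n$, so the distances fit into a word.

**Lemma A.2 (Perturbed Tree Metrics).** *For any offsets:*

(a) *$d$ is a metric.*

(b) *Its doubling constant is at most the maximum, over all nodes, of the number of leaf children plus the number of grandchildren.*

(c) *Let $x$ lie below a node $v$ of height $h$, and let $\varepsilon=2^hU+t$ with $0\le t<U$. Then $N_\varepsilon(x)$ consists of the objects of the child of $v$ that contains $x$, and the objects $y$ of the other children with $\theta(x,y)\le t$.*

*Proof.* (a) For distinct $x,y,p$, we have $h(x,y)\le\max\{h(x,p),h(p,y)\}$. Hence $d(x,y)\le\max\{d(x,p),d(p,y)\}+U$. The claim follows because all positive distances exceed $U$.

(b) Take a ball of radius $r$ with at least two objects, and let $v$ be their lowest common ancestor, of height $h$. Some object of the ball lies in a different child of $v$ than the center, so $r\ge2^hU$. The objects below an inner grandchild of $v$ have diameter at most $2^{h-2}U+U\le r/2$. Thus one ball of radius $r/2$ per grandchild and per leaf child suffices.

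(c) Distances within a child are at most $2^{h-1}U+U\le\varepsilon$. Distances to objects outside $v$ are at least $2^{h+1}U>\varepsilon$. All other distances are $2^hU+\theta(x,y)$. ∎

Let $V=\lfloor U/M\rfloor$. From $16\le M\le n\le2^{w/8}$, we get $V\ge2^{w/4}$. Define the *windows*

$$I_j=\{(j-1)V,\dots,jV-1\},\qquad1\le j\le M.$$

A *secret* is a value that we choose freely from a given window. If the answers to all queries determine $P$ independently chosen secrets, a self-contained index must have $V^P$ different contents. It then needs $\Omega(P)$ words.

**Lemma A.3 (Revealing Core Status).** *Keep the first $n$ leaves of a complete ternary tree of height $\lceil\log_3n\rceil$. Let $v$ be a node of height $h$ whose children $A=\{a_i\}$, $B=\{b_i\}$, and $H$ have $m=3^{h-1}\le M/3$ leaves each. For $1\le s\le m$, fix disjoint sets $H_1,\dots,H_q\subseteq H$ of size $s$, where $q=\lfloor m/s\rfloor$. Let $\theta(a_i,b_i)=0$, and let $\theta(a_i,y)\in I_j$ for all $y\in H_j$.*

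*For $t\in I_j$, consider $\varepsilon=2^hU+t$ and $k_j=m+2+(j-1)s$. Let $e$ be the number of $y\in H_j$ with $\theta(a_i,y)\le t$. Then:*

(a) *$k_j\le3m\le M$ and $|N_\varepsilon(a_i)|=k_j-1+e$.*

(b) *If $e\ge1$, then $a_i$ is a core and $b_i$ is a border object. If $e=0$, then $a_i$ is not a core and $b_i$ is noise.*

*The doubling constant is at most $9$. For each such $m$, the nodes $v$ together contain at least $n/6$ objects $a_i$.*

*Proof.* We have $k_j\le m+2+(m-s)\le3m$. By Lemma A.2(c), the neighbors of $a_i$ are $A$, $b_i$, the sets $H_1,\dots,H_{j-1}$, and $e$ objects of $H_j$. This gives (a).

The neighborhood of $b_i$ is $B\cup\{a_i\}$, of size $m+1<k_j$. So $B$ contains no core, and $b_i$ is in a cluster iff $a_i$ is a core. This gives (b).

Lemma A.2(b) bounds the doubling constant. There are $\lfloor n/(3m)\rfloor\ge n/(6m)$ nodes $v$, each with $m$ objects $a_i$. ∎

Each pair of objects has one lowest common ancestor. We can therefore apply Lemma A.3 to all eligible nodes of all heights at once.

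---

**Theorem 6.1 (Optimal Size).**

*Proof.* **(a)** Let $L=\min\{\lfloor(\lambda-4)/3\rfloor,\lfloor M/8\rfloor-1\}$. Then $L\ge1$ and $L=\Theta(\min\{\lambda,M\})$, so $\psi(L)=\Omega(\psi(\lambda))$.

Let $\mathcal T_0$ be a leaf. The root of $\mathcal T_h$ has height $h$, and its children are two copies of $\mathcal T_{h-1}$ and $L$ further leaves. Thus $\mathcal T_h$ has $s_h=(L+1)2^h-L$ leaves. Choose the largest $\bar h$ with $s_{\bar h}\le n$, so that $(L+1)2^{\bar h}>n/2$. Delete leaves from $\mathcal T_{\bar h+1}$ until $n$ remain, keeping one copy of $\mathcal T_{\bar h}$ intact. By Lemma A.2(b), the doubling constant is at most $3L+4\le\lambda$.

Consider a node of this copy whose height satisfies $3\le h\le\log_2(M/(L+1))$. Every such height occurs, since $s_h\le M\le n$. Let $m=s_{h-1}$. Denote the two subtrees of the node by $X$ and $Y=\{y_1,\dots,y_m\}$, and its leaf children by $a_1,\dots,a_L$. Set $\theta(a_i,x)=0$ for $x\in X$, and choose $\theta(a_i,y_j)\in I_j$. For $j\ge L$, these choices are the secrets. For $j<L$, they are fixed.

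Let $j\ge L$ and $t\in I_j$, and query $\varepsilon=2^hU+t$ and $k=m+1+j\le s_h\le M$. We apply Lemma A.2(c). Objects of $X\cup Y$ have at most $m+L<k$ neighbors, so none is a core. No two objects $a_i$ are neighbors. The object $a_i$ has $k$ neighbors if $\theta(a_i,y_j)\le t$, and $k-1$ otherwise. It is a core in the first case and noise in the second. Any faithful answer tells these cases apart, so varying $t$ determines the secret.

It remains to count the secrets. For $h\ge3$, we have $m-L+1\ge m/2$ and $m\ge(L+1)2^{h-2}$. The $2^{\bar h-h}$ nodes of height $h$ therefore carry at least

$$2^{\bar h-h}\,Lm/2\ \ge\ L(L+1)2^{\bar h}/8\ >\ Ln/16$$

secrets. Since $M/(L+1)\ge8$, there are $\Omega(\log(1+M/L))$ eligible heights. The total is $\Omega(n\psi(L))$.

**(b)** We have $\psi(\lambda+1/\delta)\le2\max\{\psi(\lambda),\psi(1/\delta)\}$, so it suffices to prove $\Omega(n\psi(1/\delta))$. For $\delta>1/18$, this follows from (a). For $\delta<1/(2M)$, it follows from the case $\delta=1/(2M)$. So let $1/(2M)\le\delta\le1/18$.

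Apply Lemma A.3 for every power of three $m$ with $1/(18\delta)\le m\le M/3$. The largest power of three up to $M/3$ exceeds $M/9$, so there are at least $1+\lfloor\log_3(2\delta M)\rfloor$ such values. Use $s=\lfloor3\delta m\rfloor+1$. Then $s\le m$ and $s\le21\delta m$, hence $q\ge m/(2s)\ge1/(42\delta)$.

Let all offsets between $a_i$ and $H_j$ equal one secret in $I_j$. If the secret exceeds $t$, then $b_i$ is noise and must not be labeled. Otherwise $e=s$, and $a_i$ has

$$k_j+\lfloor3\delta m\rfloor\ge\lfloor(1+\delta)k_j\rfloor$$

neighbors, so $b_i$ must be labeled. The answers thus determine every secret. Each value of $m$ contributes at least $nq/6$ secrets, for a total of $\Omega(n\delta^{-1}\log(1+\delta M))$. ∎

---

**Theorem 6.2 (Incompressible Extremes).**

*Proof.* Apply Lemma A.3 with $s=1$ and the power of three $m\in(M/9,M/3]$. Make every offset between $A$ and $H$ a secret. A core-only answer labels $a_i$ iff $e=1$, and an exact answer labels $b_i$ iff $e=1$. Either kind of answer determines all of the at least $nm/6$ secrets. ∎

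---

**Theorem 6.3 (Cost of Verification).**

*Proof.* **Instances.** Apply Lemma A.3 with the power of three $m\in(M/9,M/3]$. Let $R\ge n/6$ be the total number of objects $a_i$, and set $s=4\lceil4T/R\rceil$. Then

$$16T/R\le s\le100T/n\le M/9<m .$$

Call the $s$ distances between one $a_i$ and one $H_j$ a *bundle*. There are $P=Rq$ bundles. For each bundle, draw a uniform bit and a uniform *marked* entry, all independently. Let $t_j=\min I_j$. If the bit is $1$, the marked entry has offset $t_j$. In all other cases, an entry of the bundle has offset $t_j+1$.

By Lemma A.3(b), correct answers to the $q$ queries $(2^hU+t_j,\,k_j)$ reveal all $P$ bits. This holds for exact and for core-only answers.

**One index content.** Fix a content of the index. Run the $q$ queries with it on a random instance, stop any query that attempts more than $T$ evaluations, and read a guess for the bits from the answers. This deterministic procedure makes at most $qT\le Ps/16$ evaluations. So fewer than $P/4$ bundles have more than $s/4$ of their entries evaluated. Call a bundle *hit* if its marked entry is evaluated.

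First fix the bits. For the analysis, let the procedure go on to evaluate all remaining entries in a fixed order. The *rank* of a bundle is the position of its marked entry in the order in which its entries are first evaluated. The ranks allow us to replay the run, so they determine the marked entries. The map from marked entries to ranks is therefore a bijection of $\{1,\dots,s\}^P$, and the ranks are independent and uniform.

By Hoeffding's inequality [13], the probability that at least $P/2$ ranks are at most $s/4$ is at most $\exp(-P/8)$. A hit bundle has rank at most $s/4$ or more than $s/4$ evaluated entries. Except with this probability, more than $P/4$ bundles are therefore not hit.

Now fix the marked entries instead. The procedure becomes a decision tree that reads only the bits of hit bundles. At a leaf with more than $P/4$ unread bits, its guess is correct with conditional probability at most $2^{-P/4}$. Altogether, the guess is correct with probability at most

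$$\exp(-P/8)+2^{-P/4}\le2^{1-P/6}.$$

**All contents.** Each instance is answered correctly with one of fewer than $2^{\beta+1}$ contents. Hence $2^{\beta+1}\cdot2^{1-P/6}\ge1$, that is, $\beta\ge P/6-2$. The assumptions imply $n\ge900$, so $P\ge150$ and $\beta\ge P/7$. Finally,

$$P\ \ge\ \frac n6\cdot\frac m{2s}\ \ge\ \frac{n^2M}{10800\,T}.\qquad∎$$
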